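\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Problem}{Problem}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{KL(\rho\|\Pi)}
\newcommand{\eps}{\varepsilon}

\title{A PAC-Bayesian Oracle Inequality without Mixing for\\ Linear Time-Invariant Predictors of Stationary Gaussian Processes}
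\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a PAC-Bayesian oracle inequality for learning linear time-invariant (LTI) predictors from one trajectory of an arbitrary zero-mean stationary Gaussian process. The process need not be mixing, ergodic, or generated by a finite-dimensional system. We 1) construct, for any prior on finite-memory predictors, a learner whose generalization loss exceeds that of every competing distribution by a factor of at most $1+\widetilde O((1+KL)/(\delta N))$, up to a negligible additive term, 2) deduce that $\widetilde O(n/(\eps\delta))$ samples suffice to compete with the stable predictors of order $n$, with no stability margin and only polylogarithmic dependence on gain and signal power, and 3) show that this sample size, including the factor $1/\delta$, is optimal up to logarithms. The learner turns slow mixing into a gain in prediction by filtering its own residual. No learner that stays inside the model class, or predicts from inputs alone, has such a guarantee.
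\end{abstract}

\section{Introduction}

A stochastic LTI model is usually fitted to one recorded trajectory and then used, with fixed coefficients, to predict other trajectories. Its quality is its steady-state mean square prediction error $\cL$, the generalization loss \citep{Ljung}. \citet{E22} bounded this loss by PAC-Bayesian-like inequalities and named oracle inequalities as a goal for further work. Their bounds, and later ones, contain constants that measure how fast the data generator and the predictors forget the past. The constants of the generator are unknown to the learner, and they can be arbitrarily large even at order two. One therefore cannot say in advance how long a record is long enough.

We show that for Gaussian data these constants can be removed. Given a prior $\Pi$, a confidence level $\delta$ and a precision parameter $b\ge\ln N$, our learner returns an LTI predictor $\hat f$ such that, with probability at least $1-\delta$,
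\[
\cL(\hat f)\le\Big(1+C\,\frac{b^2(\KL+\ln N)}{\delta N}\Big)E_{f\sim\rho}\cL(f)+e^{-b}v
\]
for every $\rho$ for which the factor in parentheses is at most two. Here $v$ is the power of the observed signal and $C$ is a numerical constant. The choice $b=10\ln N$, for instance, makes the last term $v/N^{10}$. The inequality holds for \emph{every} zero-mean stationary Gaussian process.

\textbf{Motivation.}
In misspecified problems slow mixing is normally a real obstacle. For linear regression with Markovian data, a factor of the mixing time is unavoidable \citep{Bresler}. The formulation of \citet{E22} has two features which together offer a way around this: the data are Gaussian, and predictors may use past outputs. The empirical loss of a predictor on Gaussian data concentrates badly only if the spectrum of its residual has high peaks. But a peak can be predicted from the past of the residual, and removing it lowers the loss. We prove that this gain pays for the statistical error caused by the peaks. The main difficulty is that a peak may be invisible in the sample, and a learner which favors small residuals also favors predictors with invisible peaks.

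\textbf{Related work.} Earlier results fall into four groups.

\textbf{PAC-Bayesian bounds for state-space models.}
The bounds of \citet{E22} were followed by those of \citet{E23,E24}. The most recent result, by \citet{P26}, covers sub-Gaussian noise and gives generalization and excess loss bounds of order $N^{-1/2}$ up to logarithms. It assumes a stable finite-dimensional generator and a uniform stability margin for the predictors. Its constants involve $\ell_1$ norms and weak dependence coefficients of both. We need Gaussian data but none of these assumptions, and we obtain the rate $N^{-1}$. Their bound is logarithmic in $1/\delta$. Theorem~\ref{thm:lower} shows that this is impossible for a bound which is uniform over generators.

\textbf{Oracle inequalities for dependent data.}
\citet{AW} and \citet{ALW} prove PAC-Bayesian oracle inequalities under weak dependence, with fast rates under uniform mixing. \citet{Butucea} aggregate Gaussian spectral densities whose logarithms are smooth and bounded. \citet{Z23,Z24} obtain fast rates for misspecified square loss in which mixing affects only the burn-in. That burn-in still grows with the mixing time, and their leading term contains a long-run variance. \citet{KA} estimate the mixing parameter of a finite Markov chain, which makes a bound computable but not uniform.

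\textbf{Finite-sample and regret bounds without mixing.}
\citet{Simchowitz} avoid mixing for well-specified, fully observed systems. Online predictors have small regret on marginally stable systems \citep{Hazan,Ghai,RanMilo}, and \citet{Han} predict the next state of a Markov chain without a spectral gap. These prediction results concern the trajectory from which one learns. Converting regret into the generalization loss of a fixed predictor uses mixing \citep{AD}, and Section~\ref{sec:example} shows that no conversion by selection or averaging can avoid it. To our knowledge, no earlier oracle inequality for $\cL$ is uniform over stationary Gaussian processes, at any rate.

\textbf{Borrowed tools.}
Fitting in the frequency domain goes back to \citet{Whittle}, and our window is built from that of \citet{Dolph}. Filtering a residual amounts to adding a noise model \citep{Ljung}. Our two draws adapt the star algorithm of \citet{Audibert}, the midpoint estimator of \citet{Kanade} and the penalty of $Q$-aggregation \citep{LR}. Bounds for a single draw from a posterior appear in \citet{Catoni}. The stability of a Gibbs law with bounded losses, and its use for decoupling, come from differential privacy \citep{MT,Dwork}. We apply this stability to frequency bands instead of observations.

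\textbf{Outline of the paper.}
Section~\ref{sec:problem} states the problem and Section~\ref{sec:frame} constructs the learner. Section~\ref{sec:main} presents the upper and lower bounds. Section~\ref{sec:example} shows by example that past outputs are needed. All proofs are in the appendices.

\section{Problem formulation}\label{sec:problem}

\textbf{Notation and terminology.}
We write $\bP$ and $\bE$ for probability and expectation over the data and any randomization of the learner, and $E_{f\sim\rho}$ for an average over predictors. The Euclidean norm is $\|\cdot\|_2$, and $t_+=\max(t,0)$. A matrix is Schur if its spectral radius is less than one. Priors are denoted by $\Pi$, so that $\pi$ keeps its usual meaning.

\textbf{Data generator.}
The output $\y(t)$ is scalar (see Remark~\ref{rem:mimo} for vector outputs), and the input $\bu(t)$ has dimension $n_u\ge0$. Put $\z(t)=[\y(t),\bu(t)^T]^T$ and $m=1+n_u$.

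\begin{Assumption}\label{as:gen}
The process $(\z(t))_{t\in\mathbb Z}$ is zero-mean, stationary and Gaussian, with $v\triangleq\bE\|\z(0)\|_2^2>0$.
\end{Assumption}

This covers all generators of \citet{E22}, with or without feedback. It also covers long memory, spectral lines, and inputs that are not persistently exciting.

\textbf{Class of predictors.}
A predictor $f$ of order at most $n$ is a system
\[
\hat{\mathbf x}(t+1)=\hat A\hat{\mathbf x}(t)+\hat B\z(t),\qquad \hat\y_f(t)=\hat C\hat{\mathbf x}(t)+\hat D\bu(t),
\]
with $\hat A$ a real $n\times n$ Schur matrix, run from the infinite past. It is \emph{input-only} if the first column of $\hat B$ is zero. Its residual and generalization loss are
\[
\e_f(t)\triangleq\y(t)-\hat\y_f(t)=\sum_{j\ge0}a_j\z(t-j),\qquad \cL(f)\triangleq\bE[\e_f(0)^2].
\]
We identify $f$ with its \emph{error filter}, the row vector $a_f(\zeta)=\sum_ja_j\zeta^j$, and call $\|f\|\triangleq(\sum_j\|a_j\|_2^2)^{1/2}$ its \emph{gain}. The error filters of order at most $n$ are exactly the ratios $P/Q$ in which $P$ is a row of real polynomials, $Q$ is a real polynomial without zeros in the closed unit disk, all degrees are at most $n$, and both $Q(0)$ and the first entry of $P(0)$ equal $1$.

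\begin{Problem}[Learning problem]
From $\z(0),\dots,\z(N-1)$, compute a predictor $\hat f$ whose loss is nearly as small as that of the best member of a given class. The guarantee should hold at the same $N$ for all processes satisfying Assumption~\ref{as:gen}.
\end{Problem}

A \emph{learner} is any measurable, possibly randomized, map from samples to predictors of finite order. Its output need not belong to the class. In $\cL(\hat f)$ the coefficients of $\hat f$ are held fixed, so this is the loss on an independent trajectory.

\section{PAC-Bayesian Framework}\label{sec:frame}

The usual Gibbs posterior weights a predictor by its empirical loss in the time domain. We replace that loss by a clipped periodogram of the residual. Distant frequency bands of a stationary Gaussian process are almost independent, however long its memory is.

Fix $\delta\in(0,1)$ and $b\ge\ln N$ with $N\ge400b$ and $N\ge2$, and set
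\[
\ell=\Big\lfloor\frac{N-1}2\Big\rfloor,\qquad M=\Big\lfloor\frac N{200b}\Big\rfloor,\qquad \omega_k=\frac{\pi k}M\quad(k\in\mathbb Z/2M\mathbb Z).
\]
Let $\cF_{N,b}$ be the convex set of predictors whose error filter is a polynomial of degree at most $\ell$ and whose gain is at most $e^b$. Let $\Pi$ be a probability measure on $\cF_{N,b}$. Predictors with infinite memory will be reduced to this case.

\paragraph{The periodogram.}
Lemma~\ref{lem:window} provides real numbers $w_0,\dots,w_\ell$ such that the functions $W_k(\omega)=|\sum_jw_je^{-i(\omega-\omega_k)j}|^2$ satisfy
\begin{equation}\label{eq:window}
\sum_{k\in\mathbb Z/2M\mathbb Z}W_k(\omega)=1,\qquad W_k(\omega)\le e^{-50b}\ \text{ if }\ \operatorname{dist}(\omega-\omega_k,2\pi\mathbb Z)\ge\pi/M .
\end{equation}
For a scale $s>0$, a predictor $f\in\cF_{N,b}$ and $1\le k\le M-1$, the coefficient
\[
\hat x_k(f)=\sqrt{2M/s}\,\sum_{j=0}^{\ell}w_je^{i\omega_kj}\,\e_f(2\ell-j)
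\]
can be computed from the sample. From now on, $\sum_k$ without a range means $\sum_{k=1}^{M-1}$.

\paragraph{The clipped losses.}
Put $T=2000b$, $U=10^5T/\delta$, $V=4U$ and $\beta=1/(1000V)$. For $x,x'\in\mathbb C$ define
\begin{gather*}
h(x)=\min\{\tfrac12|x|^2,\,4V\},\qquad
g(x,x')=\min\{\tfrac14|x+x'|^2+\tfrac18|x-x'|^2,\,2V\},\\
d(x)=\min\{(|x|^2/T-1)_+,\,16b\}.
\end{gather*}
At scale $s$, the posterior on pairs of predictors has the following density with respect to $\Pi\otimes\Pi$:
\begin{equation}\label{eq:post}
\hat p(f_1,f_2)=\frac{e^{-\beta\sum_kh(\hat x_k(f_1))}}{\hat Z_1}\cdot\frac{e^{-\beta\sum_kg(\hat x_k(f_1),\hat x_k(f_2))}}{\hat Z_2(f_1)} .
\end{equation}
Here $\hat Z_1$ normalizes the first factor in $f_1$, and $\hat Z_2(f_1)$ normalizes the second in $f_2$.

\begin{Definition}[The learner]\label{def:learner}\leavevmode
\begin{enumerate}
\item \emph{Scale.} Let $\hat v=N^{-1}\sum_{t=0}^{N-1}\|\z(t)\|_2^2$. Let $\hat s$ be the smallest $s\in2^{\mathbb Z}$ with $s\ge e^{-5b}\hat v$ and $\hat Z_1\ge e^{-\beta M}$. Use $s=\hat s$ below.
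\item \emph{Draws.} Draw $(f_1,f_2)$ from \eqref{eq:post}, and let $\bar f$ have error filter $(a_{f_1}+a_{f_2})/2$.
\item \emph{Notches.} Put $\hat d_{\pm k}=d(\hat x_k(\bar f))$ for $1\le k\le M-1$, and $\hat d_0=\hat d_M=16b$. Factor
\begin{equation}\label{eq:S}
S(\omega)\triangleq\sum_{k\in\mathbb Z/2M\mathbb Z}e^{\hat d_k}W_k(\omega)=\sigma^2|\Gamma(e^{-i\omega})|^2,
\end{equation}
where $\Gamma$ is a real polynomial with $\Gamma(0)=1$ and no zeros in the closed unit disk. Return the predictor $\hat f$ with error filter $a_{\bar f}/\Gamma$.
\end{enumerate}
\end{Definition}

The scale exists almost surely, because $\hat v>0$ and $\hat Z_1\to1$ as $s\to\infty$. The factorization exists by the Fej\'er--Riesz theorem. The output is a stable LTI predictor of order at most $\ell$, computed from $\Pi$, $\delta$, $b$ and the sample alone.

\section{Main Results}\label{sec:main}

\begin{Theorem}[Oracle inequality]\label{thm:main}
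There is a numerical constant $C$ with the following property. Let $\delta\in(0,1)$ and $b\ge\ln N$, let $\Pi$ be a prior on $\cF_{N,b}$, and put
\[
\eps(\rho)=C\,\frac{b^2(\KL+\ln N)}{\delta N}.
\]
Under Assumption~\ref{as:gen}, with probability at least $1-\delta$, the predictor of Definition~\ref{def:learner} satisfies
\[
\cL(\hat f)\le(1+\eps(\rho))\,E_{f\sim\rho}\cL(f)+e^{-b}v
\]
simultaneously for all probability measures $\rho$ with $\eps(\rho)\le1$.
\end{Theorem}

The proof is in Appendix~\ref{app:main}. For a finite class $\cF$, the uniform prior and $b\asymp\ln N$, the relative excess over the best member is $O(\ln^2N\,\ln(|\cF|N)/(\delta N))$. At fixed confidence this is the aggregation rate for independent data, up to logarithms. The leading constant is one, and no convexity or margin condition is needed.

\begin{Remark}[Interpretation of the learner]
\textbf{The midpoint} gains a multiple of the squared distance between the two draws. In bands of moderate power this absorbs the sampling error and gives the fast rate. \textbf{The notches} deal with the other bands. Attenuating one band by $e^{-d}$ raises the loss by a relative amount $O(d/M)$, which is less than the power removed if the band contains a high peak. \textbf{The clipping} limits the influence of each band on the posterior. A peak of the selected predictor is therefore at most twice as likely to be invisible as a peak of a predictor fixed in advance. The bands at frequencies $0$ and $\pi$ are always attenuated, because their coefficients are real and hence more often close to zero.
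\end{Remark}

The next theorem allows infinite memory. Its first part covers the parametrized classes of \citet{E22}. Its second part needs no choice of class or order.

\begin{Theorem}[State-space predictors]\label{thm:ss}
There is a numerical constant $C'$ such that the following holds for all $\delta\in(0,1)$ and $b\ge\ln N$, under Assumption~\ref{as:gen}.
\begin{enumerate}
\item[(a)] Let $\Pi$ be a prior on the matrices of predictors of order $n$ and gain at most $e^b$. There is a learner, depending only on $\Pi,N,\delta,b$, for which the conclusion of Theorem~\ref{thm:main} holds with
\[
\eps(\rho)=C'\Big(\frac{b^2(\KL+\ln N)}{\delta N}+\frac{nb}N\Big).
\]
\item[(b)] There is a learner, depending only on $m,N,\delta,b$, such that with probability at least $1-\delta$,
\[
\cL(\hat f)\le(1+\eps_n)\,\cL(f)+e^{-b}v,\qquad \eps_n=C'\,\frac{m(n+1)b^3}{\delta N},
\]
for all $n$ with $\eps_n\le1$ and all predictors $f$ of order at most $n$ and gain at most $e^b$.
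\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:ss}. The poles of $f$ may be arbitrarily close to the unit circle, so its memory may be far longer than the record. If the data come from a stochastic LTI system of order $n$, then $f$ may be its steady-state Kalman predictor.

The factor $1/\delta$ is a property of the problem. It is needed even for stable, well-specified systems without inputs.

\begin{Theorem}[Lower bound]\label{thm:lower}
Let $n\ge2$, $0<\eps\le2^{-10}$, $0<\delta\le1/16$, and
\[
N\le\frac{n\ln(1/\eps)}{600\,\eps\delta}.
\]
For every learner there exist a scalar Gaussian process generated by a stable LTI system of order at most $n$, with $v\le n$, and a predictor $f$ of order at most $n$, with $\|f\|\le2$ and $\cL(f)\ge1$, such that
\[
\bP\big(\cL(\hat f)>(1+\eps)\cL(f)\big)>\delta .
\]
\end{Theorem}

The proof is in Appendix~\ref{app:lower}. Together, the two bounds determine the sample complexity up to logarithms when $m$ is fixed.

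\begin{corollary}[Sample complexity]
Let $n,\eps,\delta$ be as in Theorem~\ref{thm:lower} and let $G\ge n$. Let $N^*$ be the least $N$ at which some learner achieves $\cL(\hat f)\le(1+\eps)\cL(f)$ with probability at least $1-\delta$, for every process satisfying Assumption~\ref{as:gen} and every $f$ of order at most $n$ with $\|f\|\le G$ and $v\le G\cL(f)$. Then, for a numerical constant $C''$,
\[
\frac{n\ln(1/\eps)}{600\,\eps\delta}\le N^*\le C''\,\frac{mn}{\eps\delta}\,\ln^3\frac{Gm}{\eps\delta}.
\]
\end{corollary}

The upper bound is Theorem~\ref{thm:ss}(b) with $b=\ln(GN)$, for which $e^{-b}v\le\cL(f)/N$. The lower bound extends to $m>1$ by appending independent white inputs. A learner could simulate these, and using them in a predictor only increases its loss.

\begin{Remark}[Extension to several outputs]\label{rem:mimo}
With $n_y$ outputs the loss is a sum over coordinates. Apply the learner to each coordinate with confidence $\delta/n_y$ and the marginal prior, treating the other coordinates as inputs. Taking marginals does not increase $KL$. Midpoints and division by $\Gamma$ preserve zero entries of $a_0$, so current outputs are never used. Theorem~\ref{thm:main} then holds with both error terms multiplied by $n_y$.
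\end{Remark}

\section{Example}\label{sec:example}

\citet{E22} treat input-only predictors and predictors with past outputs in the same way. For uniform guarantees the two cases differ. Let $\z(t)=\boldsymbol\xi(t)+\boldsymbol\eta(t)\in\mathbb R^2$, where $\boldsymbol\eta$ is standard Gaussian white noise and $\boldsymbol\xi$ is an independent Gaussian autoregression with
\begin{equation}\label{eq:example}
\bE[\boldsymbol\xi(t)\boldsymbol\xi(0)^T]=r^{|t|}\begin{bmatrix}1&\pm1/2\\ \pm1/2&1\end{bmatrix},\qquad 0<r<1 .
\end{equation}
Consider the two static predictors $f_\pm$ given by $\hat\y(t)=\pm\bu(t)/4$. The better one has loss $15/8$ for every $r$.

\begin{Proposition}\label{prop:input}
For every $N$ and every learner that returns input-only predictors, there are a sign and an $r<1$ in \eqref{eq:example} such that $\cL(\hat f)>1.05\min_\pm\cL(f_\pm)$ with probability greater than $0.3$.
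\end{Proposition}

This applies to empirical risk minimization over $\{f_+,f_-\}$ and to sampling from, or averaging over, any posterior on this class. In contrast, Theorem~\ref{thm:main} gives the ratio $1+O(\ln^3N/(\delta N))$ for all $r$. When $r$ is close to one, its learner cannot identify the sign either. It uses past outputs to cancel the slow component, and the sign then no longer matters.

\begin{Remark}[Stationarity alone is not enough]
Let $\y=\pm\bu+\boldsymbol\eta$ with $\bu,\boldsymbol\eta$ independent standard Gaussian white noises. An error filter $(a_y,a_u)$ has loss $\|a_y\|^2+\|a_u\pm a_y\|^2$ in $\ell_2$ norms, and the minimum is $1$. A loss of at most $1.01$ for one sign forces a loss of at least $1+1.9^2/2>2.8$ under the equal mixture of the two laws, where the zero predictor has loss $2$. So a learner that competes with $\{\bu,-\bu,0\}$ on both Gaussian laws fails on their mixture, which is stationary.
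\end{Remark}

\section{Conclusion}

For stationary Gaussian data, the record length needed to learn an LTI predictor is governed by the complexity of the competitors. The memory of the process plays no role, and gain and signal power enter only through logarithms. This uniformity requires leaving the model class and paying a factor $1/\delta$.

The results concern rates. Our proof gives $C=10^{17}$, which we have not tried to optimize. The returned predictor can have order about $N/2$, and the prior in Theorem~\ref{thm:ss}(b) has exponentially many atoms. We leave open the exact logarithmic factors, whether the term $e^{-b}v$ can be removed, and whether the guarantee can be achieved in polynomial time.

\appendix

\section{Proof of the oracle inequality}\label{app:main}

We prove Theorem~\ref{thm:main} through a series of lemmas, using three classical facts.

\emph{Spectral representation} \citep[Chapters 4 and 11]{BD}. We have $\z(t)=\int_{(-\pi,\pi]}e^{i\omega t}d\mathbf Z(\omega)$, where $\mathbf Z$ has orthogonal increments. Since $\z$ is real and Gaussian, integrals of deterministic functions over subsets of $(0,\pi)$ are jointly circular complex Gaussian, and integrals over disjoint such subsets are independent. We write $\mu_f$ for the spectral measure of $\e_f$. It is symmetric and has total mass $\cL(f)$.

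\emph{Fej\'er--Riesz factorization} \citep[Chapter 1]{GS}. An even trigonometric polynomial $S\ge0$ of degree at most $\ell$ is the squared modulus of a real polynomial in $e^{-i\omega}$ of degree at most $\ell$. If $S>0$, it has the form \eqref{eq:S} with $\ln\sigma^2=(2\pi)^{-1}\int_{-\pi}^{\pi}\ln S$.

\emph{Change of measure.} For bounded measurable $H$, $\ln E_{f\sim\Pi}e^{-H(f)}\ge-E_{f\sim\rho}H(f)-\KL$.

\begin{lemma}[The window]\label{lem:window}
There are real $w_0,\dots,w_\ell$ satisfying \eqref{eq:window}.
\end{lemma}
\begin{proof}
Let $\theta=\pi/(2M)$ and let $\mathsf T_\ell$ be the Chebyshev polynomial of degree $\ell$. Put
\[
F(\omega)=c\,\mathsf T_\ell\big(\cos(\omega/2)/\cos(\theta/2)\big)^2,
\]
with $c$ chosen so that $\int_{-\pi}^\pi F=1$. This is an even nonnegative trigonometric polynomial of degree $\ell$, and $F\le c$ for $\theta\le|\omega|\le\pi$. For $|\omega|\le\theta/2$ the argument of $\mathsf T_\ell$ is at least
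\[
\cos(\theta/4)/\cos(\theta/2)\ge1/\cos(\theta/4)\ge\cosh(\theta/4).
\]
So $F\ge c\cosh^2(\ell\theta/4)\ge ce^{\ell\theta/2}/4$ there, and $c\theta\le4e^{-\ell\theta/2}$.

Let $W_0(\omega)=\int_{\omega-\theta}^{\omega+\theta}F$, and obtain the $w_j$ by factoring $W_0$. The translates $W_k$ sum to one because the intervals of integration tile the circle. For $2\theta\le|\omega|\le\pi$ we have $W_0(\omega)\le2\theta c\le8e^{-\pi\ell/(4M)}$. Since $\ell\ge N/3$ and $M\le N/(200b)$, this is at most $8e^{-52b}\le e^{-50b}$.
\end{proof}

For the rest of this appendix take $C=10^{17}$, fix $\rho$ with $\eps\triangleq\eps(\rho)\le1$, and put $K=\KL+\ln N$. Since $M\ge N/(400b)$ and $\beta=\delta/(8\cdot10^{11}b)$,
\begin{equation}\label{eq:sizes}
\beta M\ge300K,\qquad \eps_0\triangleq\frac{3K}{\beta M}\le\frac\eps{100},\qquad \frac{33b}M\le\frac\eps{100}.
\end{equation}
We often use $e^b\ge N\ge10^{17}b^2/\delta$. Define
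\[
L_+=\max\{E_{f\sim\rho}\cL(f),\,e^{-3b}v\}.
\]
Let $s_*$ be the power of two in $[4L_+,8L_+)$, and let
\[
\mathcal S=\{s\in2^{\mathbb Z}:e^{-10b}v\le s\le s_*\},\qquad \Lambda_s=L_+/s .
\]
These quantities are deterministic. By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:crude}
\cL(f)\le(\ell+1)\|f\|^2v\le e^{3b}v\le e^{13b}s\qquad(f\in\cF_{N,b},\ s\in\mathcal S).
\end{equation}
Hence $|\mathcal S|\le19b+4\le N$. Also $\sum_{s\in\mathcal S}\Lambda_s^{-1}\le2s_*/L_+\le16$.

\subsection{Independent bands}

Let $\chi_k(\omega)=e^{2i\ell\omega}\sum_jw_je^{-i(\omega-\omega_k)j}$, so that $|\chi_k|^2=W_k$. Let $J_k=(\omega_{k-1},\omega_{k+1})\subset(0,\pi)$ for $1\le k\le M-1$. For $0\le j\le\ell$ put
\[
\hat X_{k,j}=\int\chi_k(\omega)e^{-i\omega j}d\mathbf Z(\omega),\qquad X_{k,j}=\int_{J_k}\chi_k(\omega)e^{-i\omega j}d\mathbf Z(\omega).
\]
Then $\hat x_k(f)=\sqrt{2M/s}\sum_ja_j\hat X_{k,j}$. Define the \emph{ideal} coefficient $x_k(f)$ by the same formula with $X_{k,j}$ in place of $\hat X_{k,j}$. For fixed $f$, the variable $|x_k(f)|^2$ is exponential with mean
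\[
\varphi_k(f)=\frac{2M}s\int_{J_k}W_k\,d\mu_f .
\]
By \eqref{eq:window} and the symmetry of $\mu_f$,
\begin{equation}\label{eq:sumphi}
\sum_k\varphi_k(f)\le M\cL(f)/s .
\end{equation}
The vector $X_k=(X_{k,j})_j$ is independent of the family $(X_{k'})_{|k'-k|\ge2}$. Separating even and odd $k$ by Cauchy--Schwarz gives, for bounded functions $Y_k$ of $X_k$,
\begin{equation}\label{eq:parity}
\bE e^{\sum_kY_k}\le\prod_k\big(\bE e^{2Y_k}\big)^{1/2}.
\end{equation}
Let $p,Z_1,Z_2$ be defined as in \eqref{eq:post}, with the ideal coefficients.

\begin{lemma}[The clipped losses]\label{lem:geom}
The function $h$ is $\sqrt{8V}$-Lipschitz, $g$ is $\sqrt{3V}$-Lipschitz in each argument, and $d$ is $1$-Lipschitz. With $\Delta(x,x')=\min\{|x-x'|^2/8,V\}$,
\begin{equation}\label{eq:sandwich}
\min\{\tfrac14|x+x'|^2,V\}+\Delta(x,x')\le g(x,x')\le h(x)+h(x')-\Delta(x,x').
\end{equation}
For $x_1,x_2,x_*\in\mathbb C$, put $D=g(x_1,x_2)-g(x_1,x_*)+h(x_1)-h(x_*)$ and $\Delta=\Delta(x_1,x_2)+\Delta(x_1,x_*)$. Then
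\[
D\ge\min\{\tfrac14|x_1+x_2|^2,V\}-|x_*|^2+\Delta,\qquad |D|\le6V,\qquad D^2\le225V\Delta .
\]
\end{lemma}
\begin{proof}
Let $q=\frac14|x+x'|^2+\frac18|x-x'|^2=\frac12|x|^2+\frac12|x'|^2-\frac18|x-x'|^2$. The map $t\mapsto\min\{t^2,c\}$ is $2\sqrt c$-Lipschitz, and $\sqrt q$ is a norm which is $\sqrt{3/8}$-Lipschitz in each argument. This gives the constants for $h$ and $g$, and the constant $2\sqrt{(16b+1)/T}\le1$ for $d$.

The left side of \eqref{eq:sandwich} is at most $q$ and at most $2V$. The right inequality follows from the second formula for $q$ if neither $h(x)$ nor $h(x')$ is clipped. Otherwise $h(x)+h(x')\ge4V\ge g(x,x')+\Delta(x,x')$.

Apply the left inequality to $(x_1,x_2)$ and the right one to $(x_1,x_*)$, and use $2h(x_*)\le|x_*|^2$. This gives the lower bound on $D$. The ranges of $g$ and $h$ give $|D|\le6V$, which proves the last claim if $\Delta\ge V$. If $\Delta<V$, then $|x_1-x_2|^2+|x_1-x_*|^2=8\Delta$, and
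\[
|D|\le\sqrt{3V}\,|x_2-x_*|+\sqrt{8V}\,|x_1-x_*|\le(4\sqrt3+8)\sqrt{V\Delta}\le15\sqrt{V\Delta}.\qedhere
\]
\end{proof}

\begin{lemma}[Leakage and choice of scale]\label{lem:scale}
There is an event $\Omega_0$, determined by $\z$, with $\bP(\Omega_0)\ge1-4N^{-2}$, on which:
\begin{enumerate}
\item[(a)] for all $s\in\mathcal S$, $f\in\cF_{N,b}$ and $k$, we have $|\hat x_k(f)-x_k(f)|\le e^{-16b}$ and $\hat p\le2p$;
\item[(b)] $\hat s\in\mathcal S$, and $Z_1\ge e^{-2\beta M}$ at scale $\hat s$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:window}, $\bE\|\hat X_{k,j}-X_{k,j}\|_2^2\le e^{-50b}v$. By Markov's inequality, $\sum_{k,j}\|\hat X_{k,j}-X_{k,j}\|_2^2\le e^{-46b}v$ except with probability $N^{-2}$. On this event Cauchy--Schwarz gives
\[
|\hat x_k(f)-x_k(f)|^2\le(2M/s)e^{2b}e^{-46b}v\le e^{-32b}.
\]
By Lemma~\ref{lem:geom}, each exponent in \eqref{eq:post} differs from its ideal version by at most $2\sqrt{3V}\beta Me^{-16b}\le e^{-15b}$. Hence $\hat p\le2p$ and $|\ln\hat Z_1-\ln Z_1|\le1$.

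Next, $\hat v$ is a sum of independent $\chi^2_1$ variables with nonnegative weights $\lambda_i$ of total $v$. Thus
\[
\bP(\hat v\le tv)\le e\,\bE e^{-\hat v/(tv)}=e\prod_i\big(1+2\lambda_i/(tv)\big)^{-1/2}\le e\sqrt{t/2}.
\]
With Markov's inequality this gives $e^{-5b}v\le\hat v\le e^{2b}v$ except with probability $2N^{-2}$. Then $e^{-10b}v\le e^{-5b}\hat v\le s_*$.

At scale $s_*$, put $H_k=E_{f\sim\rho}h(x_k(f))\in[0,4V]$. Since $e^t\le1+2t$ on $[0,1]$, we have $\bE e^{2\beta H_k}\le\exp(2\beta E_{f\sim\rho}\varphi_k(f))$. By \eqref{eq:parity} and \eqref{eq:sumphi}, $\bE e^{\beta\sum_kH_k}\le e^{\beta M/4}$. So $\sum_kH_k\le M/2$ except with probability $e^{-\beta M/4}\le N^{-2}$.

Let $\Omega_0$ be the intersection of these three events. On it, change of measure and \eqref{eq:sizes} give $\ln\hat Z_1\ge-\beta M/2-K-1\ge-\beta M$ at scale $s_*$. Therefore $\hat s\in\mathcal S$. At scale $\hat s$ we have $\ln Z_1\ge-\beta M-1\ge-2\beta M$.
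\end{proof}

\subsection{The ideal posterior at a fixed scale}

Fix $s\in\mathcal S$. Let $\bP_s$ and $\bE_s$ refer to the experiment in which $\z$ is drawn first and $(f_1,f_2)$ is then drawn from $p$. Write $\bar x_k=x_k(\bar f)$ and $\varphi_k=\varphi_k(\bar f)$, and define
\begin{gather*}
\psi_k=\min\{\varphi_k,U\},\qquad \gamma_k=\tfrac14\psi_k\mathbf 1\{|\bar x_k|^2>2T\},\\
\mathcal P=\{k:\varphi_k>U\},\qquad \Xi=\frac1{|\mathcal P|}\sum_{k\in\mathcal P}\varphi_ke^{1-|\bar x_k|^2/T},
\end{gather*}
with $\Xi=0$ if $\mathcal P$ is empty. Here $\mathcal P$ is the set of peaks, $\Xi$ controls the average power left in a peak after notching, and $\gamma_k$ is part of the gain from a notch. Note that $\varphi_k$, $\psi_k$ and $\mathcal P$ are deterministic functions of $(f_1,f_2)$.

\begin{lemma}[Selection does not hide peaks]\label{lem:hide}
Under $\bP_s$, the statements
\begin{align}
&|\bar x_k|^2\le4b\varphi_k\quad\text{for all }k,\label{eq:G1}\\
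&\Xi\le\Lambda_sU/200\label{eq:G2}
\end{align}
fail with probabilities at most $N^{-3}$ and $0.012\,\delta/\Lambda_s$, respectively.
\end{lemma}
\begin{proof}
Define $p^{(k)}$ like $p$, but omit the indices $k-1,k,k+1$ from both sums and from their normalizers. This random density is independent of $X_k$. The omitted terms total at most $12V$ in the first sum and $6V$ in the second, so
\[
e^{-18\beta V}\le p/p^{(k)}\le e^{18\beta V}.
\]
Let $\Phi\ge0$ be measurable and let $\mathsf E$ be an independent exponential variable of mean one. Replace $p$ by $p^{(k)}$, integrate over $X_k$ for fixed $(f_1,f_2)$, and replace $p^{(k)}$ by $p$ again. Since $e^{36\beta V}\le2$,
\[
\bE_s\Phi(f_1,f_2,|\bar x_k|^2)\le2\,\bE_s\Phi(f_1,f_2,\varphi_k\mathsf E).
\]
Taking $\Phi(f_1,f_2,t)=\mathbf 1\{t>4b\varphi_k\}$ and summing over $k$ shows that \eqref{eq:G1} fails with probability at most $2Me^{-4b}\le N^{-3}$.

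Now take $\Phi(f_1,f_2,t)=|\mathcal P|^{-1}\mathbf 1\{k\in\mathcal P\}\varphi_ke^{1-t/T}$. For any $\varphi\ge0$, the mean of $\varphi e^{-\varphi\mathsf E/T}$ is $\varphi/(1+\varphi/T)\le T$. Summing over $k$ gives $\bE_s\Xi\le2eT\le6T$. Markov's inequality and $U=10^5T/\delta$ finish the proof.
\end{proof}

\begin{lemma}[Oracle inequality for the clipped power]\label{lem:oracle}
Under $\bP_s$, each of the following statements fails with probability at most $N^{-3}$:
\begin{align}
&\sum_k(\psi_k-\gamma_k)\le M(\Lambda_s+\eps_0),\label{eq:G3}\\
&\text{if }Z_1\ge e^{-2\beta M},\text{ then }\sum_k\psi_k\le10M .\label{eq:G4}
\end{align}
\end{lemma}
\begin{proof}
Fix $(f_1,f_2)$ and put $I_k=\min\{|\bar x_k|^2,V\}$. The quantities $\bE I_k$ and $\bP(|\bar x_k|^2>2T)$ increase with $\varphi_k$, and $\varphi_k\ge\psi_k$. So, when $\psi_k>0$,
\[
\bE I_k\ge\psi_k(1-e^{-V/\psi_k}),\qquad \tfrac12\bE\gamma_k\ge\tfrac18\psi_ke^{-2T/\psi_k}\ge\psi_ke^{-V/\psi_k}.
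\]
The last step uses $(V-2T)/\psi_k\ge3>\ln8$. Hence in all cases
\begin{equation}\label{eq:bias}
\bE[I_k+\gamma_k/2]\ge\psi_k,\qquad \bE I_k\ge(1-e^{-4})\psi_k .
\end{equation}
The first inequality says that the gain from notching makes up for the bias of clipping.

Apply Lemma~\ref{lem:geom} to $(x_k(f_1),x_k(f_2),x_k(f_*))$, and let $\bar D_k,\bar\Delta_k$ be the averages of $D,\Delta$ over $f_*\sim\rho$. Put $Y_k=\bar D_k+\gamma_k$. Then $|Y_k|\le7V$ and
\[
2\beta Y_k^2\le2\beta\big(450V\bar\Delta_k+U\gamma_k/2\big)\le\bar\Delta_k+\gamma_k/2 .
\]
It follows that $Y_k-2\beta Y_k^2\ge I_k+\gamma_k/2-E_{f\sim\rho}|x_k(f)|^2$. Using $e^{-t}\le1-t+t^2$ for $|t|\le1$, together with \eqref{eq:bias}, we get
\[
\bE e^{-2\beta Y_k}\le\exp\big(-2\beta(\psi_k-E_{f\sim\rho}\varphi_k(f))\big).
\]
By \eqref{eq:parity} and \eqref{eq:sumphi},
\begin{equation}\label{eq:mgf}
\bE\exp\Big(\beta\sum_k(\psi_k-\gamma_k-\bar D_k)\Big)\le e^{\beta M\Lambda_s}.
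\end{equation}
Change of measure, applied to $Z_1$ and to $Z_2(f_1)$, gives
\[
p(f_1,f_2)\le\exp\Big(2\KL-\beta\sum_k\bar D_k\Big).
\]
Integrating \eqref{eq:mgf} against $\Pi\otimes\Pi$ therefore yields
\[
\bE_se^{\beta\sum_k(\psi_k-\gamma_k)}\le e^{2\KL+\beta M\Lambda_s}.
\]
Since $\beta M\eps_0=3K$, statement \eqref{eq:G3} fails with probability at most $e^{2\KL-3K}\le N^{-3}$.

For \eqref{eq:G4}, the right side of \eqref{eq:sandwich} gives $Z_2(f_1)\ge Z_1e^{-\beta\sum_kh(x_k(f_1))}$. The left side then gives $p\le Z_1^{-2}e^{-\beta\sum_kI_k}$. For fixed $(f_1,f_2)$, by \eqref{eq:bias},
\[
\bE e^{-2\beta I_k}\le\exp\big(-2\beta(1-2\beta V)\bE I_k\big)\le e^{-\beta\psi_k}.
\]
By \eqref{eq:parity}, $\bE e^{-\beta\sum_kI_k}\le e^{-5\beta M}$ for every pair with $\sum_k\psi_k>10M$. Integrating over these pairs shows that \eqref{eq:G4} fails with probability at most $e^{4\beta M}e^{-5\beta M}\le N^{-3}$.
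\end{proof}

\subsection{The notches}

Put $d_k=d(\bar x_k)$ and
\[
A=\frac1M\sum_ke^{-d_k}\varphi_k,\qquad R=\frac2M\sum_kd_k .
\]
Thus $A$ is the normalized power left after attenuation, and $R$ is the logarithmic cost of attenuating by a causal filter.

\begin{lemma}[The gain pays for the cost]\label{lem:pay}
If \eqref{eq:G1}--\eqref{eq:G4} hold and $Z_1\ge e^{-2\beta M}$, then
\[
(A+N^{-2})e^R\le\Lambda_s+\eps_0+2N^{-2}.
\]
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:bands}
e^{-d_k}\varphi_k+250d_k\le\psi_k-\gamma_k\quad(k\notin\mathcal P),\qquad
U/2+250d_k\le\psi_k-\gamma_k\quad(k\in\mathcal P).
\end{equation}
Let $k\notin\mathcal P$, so that $\psi_k=\varphi_k$. If $d_k=0$, then $\gamma_k=0$ and there is equality. If $d_k>0$, then $T(1+d_k)\le|\bar x_k|^2\le4b\varphi_k$, so $\varphi_k\ge500(1+d_k)$. Now
\[
\varphi_k(1-e^{-d_k})\ge\varphi_kd_k/(1+d_k).
\]
Half of the right side is at least $250d_k$. The other half is at least $\gamma_k$, because $\gamma_k>0$ implies $d_k\ge1$. For $k\in\mathcal P$ we have $\psi_k=U$, $\gamma_k\le U/4$ and $250d_k\le2T\le U/4$. This proves \eqref{eq:bands}.

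Always $e^{-d_k}\le e^{1-|\bar x_k|^2/T}+e^{-16b}$. With \eqref{eq:crude} and \eqref{eq:sumphi} this gives $\sum_{k\in\mathcal P}e^{-d_k}\varphi_k\le|\mathcal P|\Xi+MN^{-2}$. Summing \eqref{eq:bands}, we obtain
\begin{equation}\label{eq:balance}
A+125R\le\frac1M\sum_k(\psi_k-\gamma_k)+\frac{|\mathcal P|}M\Big(\Xi-\frac U2\Big)+N^{-2}.
\end{equation}

Suppose $\Lambda_s\le100$, and put $\Lambda'=\Lambda_s+\eps_0+2N^{-2}\le125$. By \eqref{eq:G2}, $\Xi\le U/2$. Then \eqref{eq:G3} and \eqref{eq:balance} give $A+N^{-2}\le\Lambda'-125R\le\Lambda'(1-R)\le\Lambda'e^{-R}$.

Suppose $\Lambda_s>100$. By \eqref{eq:G4}, $|\mathcal P|U\le\sum_k\psi_k\le10M$. Then \eqref{eq:G2} and \eqref{eq:balance} give $A+N^{-2}\le11+\Lambda_s/20\le\Lambda_s/6$. By \eqref{eq:bands}, $250d_k\le\psi_k$ for all $k$, so $R\le0.08$. Hence $(A+N^{-2})e^R\le\Lambda_s$.
\end{proof}

\begin{lemma}[Loss of the returned predictor]\label{lem:notch}
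On $\Omega_0$, with $A$ and $R$ evaluated at $s=\hat s$ and at the drawn pair,
\[
\cL(\hat f)\le e^{33b/M}\,s\,(A+N^{-2})e^R .
\]
\end{lemma}
\begin{proof}
We have $\cL(\hat f)=\sigma^2\int S^{-1}d\mu_{\bar f}$. The $W_k$ sum to one, so Jensen's inequality gives $S^{-1}\le\sum_{k\in\mathbb Z/2M\mathbb Z}e^{-\hat d_k}W_k$. By symmetry, \eqref{eq:window} and \eqref{eq:crude},
\[
\int S^{-1}d\mu_{\bar f}\le\frac sM\sum_ke^{-\hat d_k}\varphi_k+(e^{-16b}+2Me^{-50b})\cL(\bar f)\le s\Big(\frac1M\sum_ke^{-\hat d_k}\varphi_k+N^{-2}\Big).
\]
On each of the $2M$ arcs $[\omega_k,\omega_{k+1}]$, \eqref{eq:window} gives $S\le e^{\hat d_k+\hat d_{k+1}}(1+2Me^{-34b})$. Averaging $\ln S$ over the circle,
\[
\ln\sigma^2\le\frac2M\sum_k\hat d_k+\frac{32b}M+N^{-2}.
\]
Finally $|\hat d_k-d_k|\le e^{-16b}$ by Lemmas~\ref{lem:geom} and~\ref{lem:scale}, and $3e^{-16b}+N^{-2}\le b/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
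Let $\mathcal B_s$ be the set of triples $(\z,f_1,f_2)$ for which one of \eqref{eq:G1}--\eqref{eq:G4} fails at scale $s$. Since $\hat p\le2p$ on $\Omega_0$,
\[
\bP\big(\Omega_0\cap\{\hat s=s\}\cap\mathcal B_s\big)\le2\bP_s(\mathcal B_s).
\]
By Lemmas~\ref{lem:scale}--\ref{lem:oracle}, the probability that $\Omega_0$ fails or $\mathcal B_{\hat s}$ occurs is at most
\[
4N^{-2}+2\sum_{s\in\mathcal S}\big(3N^{-3}+0.012\,\delta/\Lambda_s\big)\le10N^{-2}+0.384\,\delta\le\delta .
\]
Otherwise Lemmas~\ref{lem:pay} and~\ref{lem:notch} apply. Using $\hat s\le8L_+$ and \eqref{eq:sizes},
\[
\cL(\hat f)\le e^{33b/M}(1+8\eps_0+16N^{-2})L_+\le(1+\eps)L_+\le(1+\eps)E_{f\sim\rho}\cL(f)+e^{-b}v .
\]
This proves the bound for each fixed $\rho$. The learner does not depend on $\rho$, and the right side is deterministic. Taking a sequence of admissible $\rho$ along which the right side decreases to its infimum proves the simultaneous statement.
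\end{proof}

\section{Predictors with infinite memory}\label{app:ss}

Truncating a predictor whose poles are near the unit circle can increase its loss greatly. We first move the poles inward while keeping the zeros, and truncate afterwards.

\begin{lemma}\label{lem:fir}
Let $N\ge400$, $\ln N\le b\le N/60$ and $n\le N/(60b)$. To every predictor $f$ of order at most $n$ and gain at most $e^b$ one can assign, measurably, a predictor $f'$ in a finite set $\mathcal N_n\subset\cF_{N,2b}$ with $\ln|\mathcal N_n|\le30m(n+1)b$, such that for every stationary process of power $v$,
\[
\cL(f')\le\big(1+100(n+1)b/N\big)\cL(f)+e^{-8b}v .
\]
\end{lemma}
\begin{proof}
Write $a_f=P/Q$ with $Q(\zeta)=\prod_{i=1}^n(1-\lambda_i\zeta)$ and $|\lambda_i|<1$. Let $r=e^{-40b/N}$, so that $1-r\ge1/N$ and $r^{-n}\le\min\{2,1+80nb/N\}$. Let $\tilde f$ have error filter $\tilde a(\zeta)=P(\zeta)/Q(r\zeta)$.

\emph{Moving the poles.} For $|t|\le1$,
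\[
|1-rt|^2-r|1-t|^2=(1-r)(1-r|t|^2)\ge0 .
\]
Hence $|Q(\zeta)/Q(r\zeta)|^2\le r^{-n}$ on the unit circle, and $\cL(\tilde f)\le r^{-n}\cL(f)$.

\emph{Truncation.} Let $Q^*(\zeta)=\prod_i(\zeta-\bar\lambda_i)$. The function $P/Q^*$ is holomorphic on $|\zeta|\ge1$, including infinity, and has the same pointwise norm as $a_f$ on the unit circle. Its mean square on the circle $|\zeta|=r^{-1/2}$ is therefore at most $\|f\|^2$. On that circle $|1-r\lambda\zeta|^2=r|\zeta-\bar\lambda|^2$, so $|Q(r\zeta)|^2=r^n|Q^*(\zeta)|^2$. Parseval's identity gives
\[
\sum_jr^{-j}\|\tilde a_j\|_2^2\le r^{-n}\|f\|^2\le2e^{2b}.
\]
In particular $\|\tilde f\|\le\sqrt2e^b$. By Cauchy--Schwarz and $\ell+1\ge N/2$,
\[
\sum_{j>\ell}\|\tilde a_j\|_2\le\sqrt2e^b\big(r^{\ell+1}/(1-r)\big)^{1/2}\le e^{-8b}.
\]

\emph{Discretization.} Among the tuples $(\lambda_i)$ in the open unit polydisc for which $Q$ is real, choose an $e^{-10b}$-net in the maximum norm, with at most $(3e^{10b})^{2n}$ points. For each polynomial $Q'$ from this net, consider the error filters $P'(\zeta)/Q'(r\zeta)$ with $\deg P'\le n$ and gain at most $2e^b$. They lie in a ball of a Euclidean space of dimension $m(n+1)$. Choose an $e^{-6b}$-net of them in the $\ell_2$ norm, with at most $(5e^{7b})^{m(n+1)}$ points. Let $\mathcal N_n$ consist of the truncations of all these filters to degree $\ell$. It has the stated cardinality.

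Choose $Q'$ from the net with $|\lambda_i-\lambda_i'|\le e^{-10b}$. On the unit circle,
\[
|Q(r\zeta)/Q'(r\zeta)-1|\le(1+Ne^{-10b})^n-1\le e^{-8b}.
\]
So $P(\zeta)/Q'(r\zeta)$ is within $e^{-6b}$ of $\tilde a$ in $\ell_2$ and has gain at most $2e^b$. Some net point is then within $2e^{-6b}$ of $\tilde a$. Let $f'$ be the truncation of the first such point. Its $\ell_1$ distance to $\tilde a$ is at most $2\sqrt Ne^{-6b}+e^{-8b}\le e^{-5b}$. Therefore
\[
\sqrt{\cL(f')}\le\sqrt{r^{-n}\cL(f)}+e^{-5b}\sqrt v .
\]
Squaring, with $(x+y)^2\le(1+1/N)x^2+(1+N)y^2$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ss}]
For $C'$ large enough, the hypotheses of Lemma~\ref{lem:fir} hold whenever the claim is not vacuous. In both parts we apply Theorem~\ref{thm:main} with $2b$ in place of $b$.

For (a), use the images of $\Pi$ and $\rho$ under $f\mapsto f'$. Their divergence is at most $\KL$.

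For (b), use the uniform mixture, over $0\le n\le N/(60b)$, of the uniform distributions on $\mathcal N_n$. Take $\rho$ to be the point mass at $f'$. Then $\KL+\ln N\le32m(n+1)b$.

In each case the factor from Theorem~\ref{thm:main} times the factor from Lemma~\ref{lem:fir} is at most the stated factor. The additive terms total at most $(e^{-2b}+2e^{-8b})v\le e^{-b}v$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

We argue with undamped oscillations and then pass to stable generators.

\begin{lemma}[Damping]\label{lem:damp}
Fix finitely many frequencies $\nu_j$ and real positive semidefinite matrices $\Sigma_j$. For $0<r\le1$, let $\bP^r$ and $\cL^r$ refer to the Gaussian process with covariance
\[
I\,\mathbf 1\{t=0\}+r^{|t|}\sum_j\Sigma_j\cos(\nu_jt).
\]
Then $\cL^r(f)\to\cL^1(f)$ as $r\uparrow1$ for every predictor $f$. For every learner, every $N$ and every $c$,
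\[
\liminf_{r\uparrow1}\bP^r(\cL^r(\hat f)>c)\ge\bP^1(\cL^1(\hat f)>c).
\]
\end{lemma}
\begin{proof}
The first claim follows by dominated convergence, since the coefficients of $a_f$ are absolutely summable. The covariance matrix of the sample converges to a nonsingular limit, so the law of $\hat f$ converges in total variation. The second claim now follows from Fatou's lemma under $\bP^1$.
\end{proof}

For $r<1$ these processes are outputs of stable LTI systems. Their spectral densities are bounded below, so they have innovation forms whose inverses are stable too. A scalar oscillation needs two states.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=\lfloor n/2\rfloor\ge n/3$. Draw $\nu_1,\dots,\nu_k$ independently and uniformly from $(0,\pi)$. Given these, let
\[
\y(t)=\boldsymbol\eta(t)+\sum_{j=1}^k(A_j\cos\nu_jt+B_j\sin\nu_jt),
\]
where $\boldsymbol\eta$ is standard Gaussian white noise and the $A_j,B_j$ are independent $\mathcal N(0,8\eps)$ variables. An error filter $a$ has loss
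\[
1+\|a-1\|^2+8\eps\sum_j|a(e^{-i\nu_j})|^2,
\]
where $\|\cdot\|$ is the $\ell_2$ norm of the coefficients. Let $\hat a$ be the learner's error filter and let $\mathcal E=\{\cL(\hat f)>1+2\eps\}$. For each $j$, the complement of $\mathcal E$ is contained in
\[
\mathcal G_j=\{\|\hat a-1\|^2\le2\eps,\ |\hat a(e^{-i\nu_j})|\le1/2\}.
\]

Let $q=4\delta/k\le1/4$ and $\alpha=-16\eps\ln(1-q)$. The events $\mathcal H_j=\{A_j^2+B_j^2\le\alpha\}$ are independent, and each has probability $q$. Also $\alpha\le24\eps q\le288\eps\delta/n$, so
\[
N\alpha\le\tfrac12\ln(1/\eps)\le\ln\frac1{32\eps}.
\]
Condition on $\mathcal H_j$, and compare with the experiment $\bP_0$ in which the $j$th oscillation is removed from the sample. Under $\bP_0$ the filter $\hat a$ is independent of $\nu_j$. If $\|\hat a-1\|^2\le2\eps$, then $|\hat a|\le1/2$ on at most a fraction $8\eps$ of the frequencies. Thus $\bP_0(\mathcal G_j)\le8\eps$.

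Given all amplitudes and frequencies, the two experiments are Gaussian with identity covariance, and their means are at squared distance at most $N\alpha$. The likelihood ratio therefore has second moment at most $e^{N\alpha}$ under $\bP_0$. By Cauchy--Schwarz,
\[
\bP(\mathcal G_j\mid\mathcal H_j)\le(8\eps e^{N\alpha})^{1/2}\le1/2 .
\]
Bonferroni's inequality gives
\[
\bP(\mathcal E)\ge\sum_j\bP(\mathcal E\cap\mathcal H_j)-\sum_{i<j}\bP(\mathcal H_i\cap\mathcal H_j)\ge2\delta-8\delta^2\ge\tfrac32\delta .
\]
Fix frequencies for which the conditional probability of $\mathcal E$ exceeds $\delta$.

It remains to give the competitor. Let $Q(\zeta)=\prod_j(1-2\zeta\cos\nu_j+\zeta^2)$, and let $f$ have error filter $Q(\zeta)/Q(r_0\zeta)$ with $r_0<1$. It has order at most $2k\le n$ and cancels all the oscillations. As in Lemma~\ref{lem:fir}, $\cL(f)=\|f\|^2\le r_0^{-2k}$, which is below $1+\eps/2$ for $r_0$ close to one.

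By Lemma~\ref{lem:damp}, some damped version of the process has $\cL(f)<1+\eps/2$ and $\bP(\cL(\hat f)>1+2\eps)>\delta$. It has order at most $n$ and power $1+8\eps k\le n$, and every predictor has loss at least one. The claim follows from $(1+\eps)(1+\eps/2)\le1+2\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:input}]
First take $r=1$ in \eqref{eq:example}, so that $\boldsymbol\xi(t)=(\xi_1,\xi_2)^T$ is constant in time. An input-only predictor with static gain $\kappa$ has loss at least
\[
1+\bE(\xi_1-\kappa\xi_2)^2=2\mp\kappa+\kappa^2 .
\]
This is at least $2$ unless $\kappa$ has the sign of the correlation.

Given $(\xi_1,\xi_2)$, the law of the sample does not depend on that sign. The likelihood ratio test based on $(\xi_1,\xi_2)$ returns the sign of $\xi_1\xi_2$, and it errs with probability $\arccos(1/2)/\pi=1/3$. No test based on the sample has smaller average error. Hence $\bP(\cL(\hat f)\ge2)\ge1/3$ for one of the two signs. Since $1.05\cdot15/8<2$, Lemma~\ref{lem:damp} gives the claim for some $r<1$.
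\end{proof}

\end{document}
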